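# Iterated Kalman Inversion Without Regularity Of The Forward Map

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns derivative-free Kalman methods for inverse problems whose forward map is a black box. Huang, Schneider and Stuart obtained such methods by filtering an autoregressive process against repeated copies of the data. They proved convergence for linear maps. They also observed success on chaotic systems, where the forward map is noisy and need not be differentiable. We give a theory for measurable, possibly random, forward maps, with no continuity assumption.

There are three main results. First, the covariance computed by the iteration provides a valid confidence ellipsoid for every such map, although the data are reused at each step. This holds for finite ensembles, with an inflation factor almost linear in the dimension. Second, the iteration converges geometrically outside an event whose probability is bounded by a square function, which measures how well the parameter is predicted affinely from the output at each scale. No estimator achieves a better dependence on this quantity. Third, suppose that a dynamical system is observed through averages over time $T$, and that the averaged statistics satisfy balance laws determining its parameters. Without knowing these laws, the iteration recovers the parameters with error $O(T^{-1})$ from $O(\log^2T)$ simulations. This is below the central limit scale of the data, and linear response is not needed. The hypotheses are verified for the Lorenz63 system on an open dense set of parameters near the classical values.

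## 1. Introduction

### 1.1. Overview

We wish to recover $\theta^\dagger\in\mathbb R^{d}$ from data
$$y=\mathcal G(\theta^\dagger,\xi^\dagger)+\eta\in\mathbb R^{N_y}.\tag{1}$$
The seed $\xi^\dagger$ is unobserved randomness in the model, such as the initial condition of a chaotic simulation. The vector $\eta$ is observational or model error. Huang, Schneider and Stuart [1] approach (1) by applying Gaussian filters to the system
$$\theta_{n+1}=\alpha\theta_n+(1-\alpha)r_0+\omega_{n+1},\qquad y_{n+1}=\mathcal G(\theta_{n+1},\xi_{n+1})+\nu_{n+1},\tag{2}$$
with $\omega_n\sim\mathcal N(0,\Sigma_\omega)$, $\nu_n\sim\mathcal N(0,\Sigma_\nu)$ and every $y_n$ set to $y$. We have made the seed explicit. They leave the nonlinear theory open.

Their most demanding examples fit time averages of chaotic dynamics. A theory based on Taylor expansion of $\mathcal G$ is poorly suited to these. Derivatives of finite-time averages grow exponentially with the averaging time. Infinite-time averages can fail to be differentiable, or even continuous, in the parameters [15]. For a climate model no such property can be checked.

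We use two other features of the method. The Kalman gain regresses the *parameter on the output*, so its quality depends on the inverse relation and not on the smoothness of $\mathcal G$. Furthermore, the evolution in (2) is reversible and is the square of another reversible kernel. If its equilibrium is the prior, this prevents the truth from being an outlier among simulations made near it, however the data were used to get there.

### 1.2. Our Contributions

- We prove that the Kalman covariance yields an a posteriori error bound for every forward map (Theorem 1 and Corollary 1).
- We prove geometric convergence under a square-summability condition that involves no derivatives (Theorem 2), and show that the resulting bound is sharp (Proposition 1).
- We give a variant whose convergence bound is linear in the dimension (Theorem 3).
- We prove recovery from time-averaged data at rate $T^{-1}$ when balance laws are present, and at rate $T^{-1/2}$ when the response is smooth (Theorem 4). The first case applies to Lorenz63 (Corollary 2).

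The truth is drawn from the prior throughout. Some averaging over $\theta^\dagger$ is unavoidable, because altering $\mathcal G$ at one point changes the data and almost surely changes no simulation.

Theorem 1 covers the Gaussian and ensemble algorithms of [1] with constant or varying $\alpha$. Theorems 2 and 4 let $\alpha$ increase to one, and concern the Gaussian algorithm with exact or Monte Carlo integration. The extended and unscented algorithms do not satisfy Theorem 1 (Remark 1).

Section 2 defines the algorithms and Section 3 contains the general theory. Section 4 treats the variant and Section 5 treats chaotic problems. All proofs are collected in Appendix A.

### 1.3. Literature Review

Ensemble Kalman inversion was formulated in [2] and analysed for linear maps in [3]. Nonlinear results concern smooth maps [4, 5] or nearly Gaussian filtering problems [6]. Inflation and randomization of the ensemble are studied further in [7, 8]. We know of no earlier error bound or convergence theorem for the iteration with a general measurable map.

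The interpretation of a single Kalman step as the best affine estimator is developed in [9]. The same regression underlies the adjustment of [10] in approximate Bayesian computation. Its theory in [11] assumes asymptotically normal statistics with smooth means. Kalman inversion for stochastic simulators is proposed in [12].

For chaotic problems the closest work is that of Dunbar, Duncan, Stuart and Wolfram [13]. They conjecture that ensemble Kalman methods see through the noise in finite-time averages. They support this by formal homogenization for a smooth map with periodic fluctuations. Theorem 4(ii) proves a form of this conjecture, and Theorem 4(i) dispenses with the smooth map. Numerical comparisons appear in [14].

That moment identities can determine parameters is classical [17], and is noted for Lorenz96 in [16]. Someone who knows the identities can solve them directly. Our result is that the black-box iteration attains the same accuracy without being given them.

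The proofs borrow several ideas. Exchangeability is used as in conformal prediction [18], and leverage scores as in [19]. Lemma 3 is a Vapnik–Chervonenkis argument [20], applied as in the small-ball method [21]. Inequality (11) is a Gaussian case of the Harnack inequality of [22]. The numbers $\beta_n$ are modelled on those of Jones [23]. That added noise permits data reuse is a theme of [24], and the change of measure in Theorem 3 resembles that of [25].

## 2. Kalman Inversion Algorithms

### 2.1. Setting

The prior is the equilibrium of the evolution in (2). By affine invariance [1, Proposition 1] we take it to be $\mathcal N(0,I)$. Allowing $\alpha$ to depend on $n$, this means
$$r_0=0,\qquad \Sigma_\omega=s_n^2I,\qquad s_n^2=1-\alpha_n^2,\qquad \alpha_n\in[0,1).$$

We assume that $\theta^\dagger\sim\mathcal N(0,I)$ and that $\xi^\dagger$ is independent of $\theta^\dagger$. Every simulation uses a fresh independent copy $\xi$ of the seed. The map $\mathcal G$ is measurable. So that the integrals below exist, it has finite second moments when $\theta$ is a nondegenerate Gaussian.

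The error $\eta$, the matrix $\Sigma_\nu\succ0$ and the initialization may depend on $(\theta^\dagger,\xi^\dagger)$ in any way. We assume only that
$$\eta^T\Sigma_\nu^{-1}\eta\le\kappa\tag{3}$$
for a constant $\kappa$. For unbounded noise, add the probability that (3) fails to each bound below.

Put $X^\dagger=(\theta^\dagger,\mathcal G(\theta^\dagger,\xi^\dagger))$. The letter $\ell$ denotes a real affine function of $(\theta,g)\in\mathbb R^{d+N_y}$. These functions form a space of dimension
$$D=d+N_y+1.$$
For a probability measure $\mu$ on $\mathbb R^d$, let $\mu^{\mathcal G}$ be the law of $(\theta,\mathcal G(\theta,\xi))$ when $\theta\sim\mu$.

### 2.2. Gaussian And Ensemble Approximations

Each algorithm forms forecast means $\bar\theta,\bar g$ and covariances $C^{\theta\theta},C^{\theta g},C^{gg}$, and then sets
$$K=C^{\theta g}(C^{gg}+\Sigma_\nu)^{-1},\qquad m_{n+1}=\bar\theta+K(y-\bar g),\qquad C_{n+1}=C^{\theta\theta}-K(C^{\theta g})^T.\tag{4}$$

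- **Gaussian approximation algorithm (GAA).** The state is $\mu_n=\mathcal N(m_n,C_n)$. The forecast is $\hat\mu_n=\mathcal N(\alpha_nm_n,\alpha_n^2C_n+s_n^2I)$, and (4) uses the moments of $\hat\mu_n^{\mathcal G}$. We write $J=\infty$ for this algorithm.
- **Sampled GAA.** The state and forecast are the same, but (4) uses the sample moments of $J\ge2$ independent draws $X^j$ from $\hat\mu_n^{\mathcal G}$. Sample covariances have divisor $J-1$.
- **Ensemble Kalman inversion (EKI).** The state $\mu_n$ is the empirical measure of particles $\theta_n^1,\dots,\theta_n^J$. Draw $X^j=(\hat\theta^j,g^j)$ independently from $\mathcal N(\alpha_n\theta_n^j,s_n^2I)^{\mathcal G}$ and use their sample moments in (4). Then set $\theta_{n+1}^j=\hat\theta^j+K(y-g^j-\nu^j)$, with independent $\nu^j\sim\mathcal N(0,\Sigma_\nu)$.

For the EKI, $m_{n+1}$ and $C_{n+1}$ are the sample mean and covariance of the new particles, averaged over the $\nu^j$. In all cases we measure the error by
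$$e_n^2=\int|\theta-\theta^\dagger|^2\,\mu_n(d\theta).$$
For the two Gaussian algorithms, $e_n^2=|m_n-\theta^\dagger|^2+\operatorname{tr}C_n$.

Write $\langle\phi\rangle_n=\int\phi\,d\hat\mu_n^{\mathcal G}$ for the GAA, and $\langle\phi\rangle_n=(J-1)^{-1}\sum_j\phi(X^j)$ otherwise.

**Lemma 1.**

(i) *For every vector $c$ and matrix $B$,*
$$\operatorname{tr}C_{n+1}\le\langle|\theta-c-Bg|^2\rangle_n+\operatorname{tr}(B\Sigma_\nu B^T),$$
*with equality for $B=K$ and $c=\bar\theta-K\bar g$.*

(ii) *If $\ell(X^\dagger)^2\le\Lambda\langle\ell^2\rangle_n$ for every $\ell$, then*
$$(\theta^\dagger-m_{n+1})(\theta^\dagger-m_{n+1})^T\preceq(\Lambda+\kappa)\,C_{n+1}.\tag{5}$$

*Proof.* See Appendix A.1.

## 3. Theory For Arbitrary Forward Maps

### 3.1. The Covariance As An Error Bound

For $x=(\theta,g)$ define the *depth*
$$q_\alpha(x)=\inf_{\ell(x)=1}\int\min(\ell^2,1)\,d\,\mathcal N\big(\alpha\theta,(1-\alpha^2)I\big)^{\mathcal G}.$$
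Small depth means that some affine function is large at $x$ and small on nearly all simulations made near $\theta$. The next lemma shows that this is rare, uniformly in the map and in the scale.

**Lemma 2.** *For every $\mathcal G$, every $\alpha\in[0,1)$ and every $t>0$, we have $\mathbb P(q_\alpha(X^\dagger)<t)\le4Dt$.*

**Theorem 1.** *Fix $\delta\in(0,1)$, $a\ge0$ and a finite set $\mathcal A\subset[0,1)$. Put*
$$\Lambda=8\exp\Big(\tfrac12\big(a+\sqrt{2\log(4D/\delta)}\big)^2\Big),\qquad \epsilon_J=2(2J+1)^{2D}e^{-J/(9\Lambda)},\qquad\epsilon_\infty=0.$$
*Run the GAA, the sampled GAA or the EKI for $N$ steps, choosing each $\alpha_n\in\mathcal A$ on the basis of the past. With probability at least $1-|\mathcal A|\delta-N\epsilon_J$, the bound (5) holds at every step $n<N$ for which $\alpha_ne_n\le as_n$.*

For fixed $a$ we have $\Lambda=(D/\delta)^{1+o(1)}$. An ensemble of size of order $\Lambda(D\log\Lambda+\log(N/\delta))$ makes $N\epsilon_J\le\delta$. For the GAA the probability does not depend on the number of steps.

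The condition on $e_n$ involves the truth, but it can be enforced using computed quantities.

**Corollary 1.** *Take $a=1$, $0\in\mathcal A$ and $\alpha_0=0$. For $n\ge1$ compute*
$$R_n=\big((\Lambda+\kappa)\|C_n\|\big)^{1/2}+\Big(\int|\theta-m_n|^2\,\mu_n(d\theta)\Big)^{1/2},$$
*and choose any $\alpha_n\in\mathcal A$ with $\alpha_nR_n\le s_n$. With the probability stated in Theorem 1, (5) holds for all $n<N$.*

*Proofs.* See Appendix A.2.

The choice $\alpha_n=0$ is always allowed, so the corollary needs neither identifiability nor a good initial guess. The ellipsoids may stay large, but when they become small they can be trusted.

**Remark 1.** Theorem 1 is false for the extended and unscented algorithms of [1]. Let $d=N_y=1$, $\eta=0$, $\Sigma_\nu=1$ and $\alpha_0=0$. Let $\mathcal G(\theta)=\theta/\varepsilon$ near $0$ and $\pm1$, and let $\mathcal G$ vanish outside tiny neighbourhoods of these points. For nearly all $\theta^\dagger$, both algorithms return $m_1=0$ and $C_1=O(\varepsilon^2)$.

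Evolution noise is also needed for the covariance to bound the error. With $\alpha=1$, $\Sigma_\omega=0$ and $\mathcal G(\theta)=\theta$, one has $C_n\to0$ while $m_n-\theta^\dagger\to\eta$ [1, Theorem 2].

### 3.2. Convergence

From now on we use the schedule
$$s_n=2^{-n},\qquad\alpha_n=\sqrt{1-4^{-n}}.$$
Step $0$ then forecasts with the prior. For deterministic $\Sigma_\nu$ define
$$\mathcal E(v,t)=\min_{c,B}\Big\{\int|\theta-c-Bg|^2\,d\,\mathcal N(v,t^2I)^{\mathcal G}+\operatorname{tr}(B\Sigma_\nu B^T)\Big\},$$
$$\beta_n^2=s_n^{-2}\,\mathbb E\,\mathcal E(u,2s_n),\qquad u\sim\mathcal N(0,\alpha_nI).$$
By Lemma 1(i), $\beta_n^2/(4d)$ is the average fraction of forecast variance that survives one Kalman step at scale $2s_n$. It does not involve the data.

**Theorem 2.** *Let $\Sigma_\nu$ be deterministic. Start the GAA or the sampled GAA at step $n_0\ge0$, from any initialization. For every $N>n_0$,*
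$$\mathbb P\big(\alpha_{n_0}e_{n_0}\le s_{n_0},\ \text{and } e_n>2^{-n}\text{ for some }n_0<n\le N\big)\le100\,e^{9d}\sum_{n=n_0}^{N-1}\Big((D+\kappa)\beta_n^2+\frac DJ\Big).$$
*For $n_0=0$ the condition on the initialization holds automatically.*

*Proof.* See Appendix A.3.

A small sum $\sum\beta_n^{p}$ with $p>2$ would not suffice, for this or any other method.

**Proposition 1.** *There is $c_0>0$ with the following property. For every $\vartheta\in(0,1]$ and all large $N$, there are a deterministic map $\mathcal G:\mathbb R\to\mathbb R$ and a number $\Sigma_\nu>0$ such that $\beta_n^2\le\vartheta/N$ for all $n<N$, while every estimator $\tilde\theta$ based on $y=\mathcal G(\theta^\dagger)$ satisfies*
$$\mathbb P(|\tilde\theta-\theta^\dagger|>2^{-N})\ge c_0\vartheta.$$

*Proof.* See Appendix A.4.

## 4. A Variant With Shared Evolution Noise

The factor $e^{9d}$ disappears if part of the evolution noise is common to the whole ensemble. Given $m_n$, draw $\zeta_n\sim\mathcal N(0,I)$ and put
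$$u_n=\alpha_nm_n+\sqrt{\alpha_n(1-\alpha_n)}\,\zeta_n.\tag{6}$$
Then apply (4) to $J$ independent draws from $\mathcal N(u_n,(1-\alpha_n)I)^{\mathcal G}$. Given $m_n$, each forecast particle still has law $\mathcal N(\alpha_nm_n,s_n^2I)$.

**Theorem 3.** *Let $\Sigma_\nu$ be deterministic, and put $\tilde\beta_n^2=s_n^{-2}\,\mathbb E\,\mathcal E(u,\sqrt{1-\alpha_n})$ with $u\sim\mathcal N(0,\alpha_nI)$. Started at step $0$, this variant satisfies*
$$\mathbb P\big(|m_n-\theta^\dagger|>2^{-n}\text{ for some }1\le n\le N\big)\le32\sum_{n=0}^{N-1}\Big((D+\kappa)\tilde\beta_n^2+\frac DJ\Big).$$

*Proof.* See Appendix A.5.

## 5. Chaotic Problems

### 5.1. Learning From Time-Averaged Statistics

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. Consider
$$\dot x=F(x,\theta),\qquad x(0)=\xi\sim\rho.$$
We assume that $F$ is locally Lipschitz, and that all trajectories with $\theta\in\Theta$ and $\xi\in\operatorname{supp}\rho$ stay in one bounded set. For a locally Lipschitz $f$ with values in $\mathbb R^{N_y}$ and a fixed spin-up time $T_0\ge0$, let
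$$\mathcal G_T(\theta,\xi)=\frac1T\int_{T_0}^{T_0+T}f(x(t))\,dt.$$
A parameter outside $\Theta$ is replaced by its nearest point in $\Theta$ before simulating.

The data follow the protocol of [1]. One run at $\theta^\dagger$ is cut, after spin-up, into a fixed number $k\ge1$ of windows of length $T$, with averages $y_1,\dots,y_k$. We set
$$y=\frac1k\sum_iy_i,\qquad\Sigma_\nu=\frac2k\sum_i(y_i-y)(y_i-y)^T+T^{-2}I.$$
The last term is added to make $\Sigma_\nu$ invertible. This is (1) with $\mathcal G=\mathcal G_T$ and $\eta=y-y_1$. Since $\Sigma_\nu\succeq(2/k)\eta\eta^T$, condition (3) holds with $\kappa=k/2$.

The following hypotheses refer to a bounded Borel map $\mathcal G_\infty:\Theta\to\mathbb R^{N_y}$.

**(E) Ergodicity in the mean.** For some $\gamma>0$,
$$\int_\Theta\mathbb E|\mathcal G_T-\mathcal G_\infty|^2\,d\theta=O(T^{-\gamma}),\qquad\int_\Theta|\mathbb E\,\mathcal G_T-\mathcal G_\infty|^2\,d\theta=O(T^{-1-\gamma}).$$

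**(B) Balance laws.** There are a continuous map $\psi(x,\theta)\in\mathbb R^d$, of class $C^1$ in $x$, and affine maps $A:\mathbb R^{N_y}\to\mathbb R^{d\times d}$ and $A_0:\mathbb R^{N_y}\to\mathbb R^d$, such that
$$\partial_x\psi(x,\theta)\,F(x,\theta)=A(f(x))\,\theta+A_0(f(x)),\qquad\sup_{\theta\in\Theta}\|A(\mathcal G_\infty(\theta))^{-1}\|<\infty.$$

**(S) Smooth response.** The map $\mathcal G_\infty$ is injective, and is the restriction of a $C^2$ map whose derivative is injective on $\Theta$. The first estimate in (E) holds with $\gamma=1$.

Hypothesis (E) asks that time averages converge at some polynomial rate, with bias below the central limit scale. It permits $\mathcal G_\infty$ to be discontinuous.

**Theorem 4.** *Assume either* (i) *hypotheses* (E) *and* (B), *and put $\varsigma=1$; or* (ii) *hypothesis* (S), *and put $\varsigma=1/2$. For each $\delta>0$ there are $M$, $n_0$ and $C_\delta$ such that the following holds for all large $T$.*

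*Simulate at $M$ independent uniform points of $\Theta$. Let $m_{n_0}$ be the point whose output is nearest to $y$, and let $C_{n_0}=0$. Run the GAA, or the sampled GAA with $J\ge C_\delta\log T$, from step $n_0$ to step $N=\lfloor\log_2(T^\varsigma/C_\delta)\rfloor$. Then*
$$\mathbb P\big(\theta^\dagger\in\Theta,\ |m_N-\theta^\dagger|>2C_\delta T^{-\varsigma}\big)\le\delta.$$

*Proof.* See Appendix A.6.

With the smallest permitted $J$, the algorithm uses $O(\log^2T)$ simulations. It is never given $\psi$, $A$ or $A_0$. Further statistics may be included in $f$, however rough their response, provided (E) still holds.

### 5.2. Lorenz63 Model Problem

Consider, with $\theta=(\sigma,r,b)$,
$$\dot x_1=\sigma(x_2-x_1),\qquad\dot x_2=x_1(r-x_3)-x_2,\qquad\dot x_3=x_1x_2-bx_3.$$
The prior may be any nondegenerate Gaussian, since the hypotheses above are invariant under affine changes of $\theta$. Let $\rho$ have a smooth density supported in a small ball which the flow, at the classical parameters $(10,28,8/3)$, carries onto the interior of the cross-section described in Appendix A.7.

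**Corollary 2.** *Let $f$ be smooth and have $x_3,\ x_1^2,\ x_2^2,\ x_3^2,\ x_1^2x_3$ among its components. There are a neighbourhood $V$ of $(10,28,8/3)$ and an open dense set $V'\subset V$ such that* (E) *and* (B) *hold on every closed ball $\Theta\subset V'$. Hence all three parameters are recovered with error $O(T^{-1})$, in the sense of Theorem 4.*

*If $\sigma=10$ is known, the same holds for $(r,b)$ with the six statistics $x_i,\ x_i^2$ used in* [1].

*Proof.* See Appendix A.7.

## 6. Conclusion

The Gaussian iteration of [1] can be justified with no regularity of the forward map. Its covariance bounds its error, and it converges when the parameter is well predicted by affine functions of the output across scales. Balance laws provide such predictors for time-averaged data, even when linear response is unavailable.

We have not proved an a priori convergence theorem for the EKI without Gaussian resampling. We also do not know whether the factor $e^{9d}$ in Theorem 2 can be removed without sharing the noise.

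## Appendix A. Proofs

We repeatedly use leverage scores. For points $x_0,\dots,x_M\in\mathbb R^{d+N_y}$ put
$$h_i=\sup_\ell\frac{\ell(x_i)^2}{\sum_{j=0}^M\ell(x_j)^2},\qquad 0/0:=0.$$
These are the diagonal entries of the orthogonal projection of $\mathbb R^{M+1}$ onto the subspace of vectors $(\ell(x_j))_j$. Hence $\sum_ih_i\le D$. If the points are i.i.d. and $\phi\ge0$, symmetry gives
$$\mathbb E\,h_0\le\frac D{M+1},\qquad\mathbb E\Big[h_0\sum_{j=0}^M\phi(x_j)\Big]\le D\,\mathbb E\,\phi(x_0).\tag{7}$$
Rearranging the definition of $h_0$ gives
$$h_0\le\tfrac12\quad\Longrightarrow\quad\ell(x_0)^2\le2h_0\sum_{j=1}^M\ell(x_j)^2\quad\text{for all }\ell.\tag{8}$$

We also use one Gaussian identity. Let $\zeta\sim\mathcal N(0,I)$ be independent of everything else, and define
$$u=\alpha\theta^\dagger+\sqrt{\alpha(1-\alpha)}\,\zeta,\qquad\Pi_u=\mathcal N(u,(1-\alpha)I)^{\mathcal G}.\tag{9}$$
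Then $u\sim\mathcal N(0,\alpha I)$, and $\theta^\dagger-u$ is independent of $u$ with covariance $(1-\alpha)I$. Thus $X^\dagger$ has conditional law $\Pi_u$ given $u$.

### A.1. Proof of Lemma 1

Completing the square gives, for the forecast covariance,
$$\operatorname{Cov}(\theta-Bg)+B\Sigma_\nu B^T=C_{n+1}+(B-K)(C^{gg}+\Sigma_\nu)(B-K)^T.$$
Taking traces proves (i).

For (ii), fix $v\in\mathbb R^d$ and let $\ell(\theta,g)=v^T(\theta-\bar\theta-K(g-\bar g))$. Then
$$v^T(\theta^\dagger-m_{n+1})=\ell(X^\dagger)-v^TK\eta,\qquad v^TC_{n+1}v=\langle\ell^2\rangle_n+v^TK\Sigma_\nu K^Tv.$$
By (3), $(v^TK\eta)^2\le\kappa\,v^TK\Sigma_\nu K^Tv$. The Cauchy–Schwarz inequality now gives $(v^T(\theta^\dagger-m_{n+1}))^2\le(\Lambda+\kappa)v^TC_{n+1}v$. ∎

### A.2. Proofs of Lemma 2, Theorem 1 and Corollary 1

**Proof of Lemma 2.** A function with $\ell(x)=1$ has the form $1+w^T(\cdot-x)$, and the integral defining $q_\alpha$ is continuous in $w$. We may therefore restrict to rational $w$. Thus $E=\{q_\alpha<t\}$ is Borel, and for $x\in E$ we can choose measurably an $\ell_x$ with $\ell_x(x)=1$ and integral less than $t$.

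First let $Y_0,\dots,Y_{2D-1}$ be i.i.d. with any law on $E$. Put $S=\sum_{j\ge1}\ell_{Y_0}(Y_j)^2$. Then $h_0\ge1/(1+S)$, so
$$\sum_{j\ge1}\min\big(\ell_{Y_0}(Y_j)^2,1\big)\ge\min(S,1)\ge1-h_0.$$
By (7), $\mathbb Eh_0\le1/2$. Hence
$$\mathbb E\min\big(\ell_{Y_0}(Y_1)^2,1\big)\ge\frac1{4D}.\tag{10}$$

Now take $u$ from (9), and let $X'=(\theta',g')\sim\Pi_u$ be conditionally independent of $X^\dagger$ given $u$. The vectors $\theta^\dagger$ and $\theta'$ are jointly Gaussian and standard, with cross-covariance $\alpha I$. So the law of $X'$ given $X^\dagger$ is $\mathcal N(\alpha\theta^\dagger,(1-\alpha^2)I)^{\mathcal G}$. Applying (10) to $\Pi_u$ conditioned on $E$, and then Jensen's inequality, we obtain
$$t\,\mathbb P(X^\dagger\in E)\ge\mathbb E\Big[1_E(X^\dagger)1_E(X')\min\big(\ell_{X^\dagger}(X')^2,1\big)\Big]\ge\frac{\mathbb E\,\Pi_u(E)^2}{4D}\ge\frac{\mathbb P(X^\dagger\in E)^2}{4D}.\qquad∎$$

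**Lemma 3.** *Let $X^1,\dots,X^J$ be independent, let $\bar P$ be the average of their laws, and let $\epsilon>0$. With probability at least $1-2(2J+1)^{2D}e^{-J\epsilon/36}$, every $\ell$ satisfies*
$$\frac1J\sum_j\min\big(\ell(X^j)^2,1\big)\ge\frac14\Big(\int\min(\ell^2,1)\,d\bar P-\epsilon\Big).$$

*Proof.* We may assume $J\epsilon\ge8$, since otherwise the claim is empty. Consider the sets $O=\{\ell^2>t\}$, with $t>0$ and the coefficients of $\ell$ rational. Each is a union of two positivity sets of affine functions. By the Sauer lemma [20, Chapter 13], these sets have at most $(2J+1)^{2D}$ traces on any $2J$ points.

Let $Z_O$ count the sample points in $O$, and let $Z'_O$ be the count for an independent copy of the sample. Call the sample bad if $Z_O<J\bar P(O)/4$ for some $O$ with $\bar P(O)\ge\epsilon$. For such an $O$, Chebyshev's inequality gives $Z'_O\ge J\bar P(O)/2$ with probability at least $1/2$. In that case
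$$Z'_O-Z_O\ge\tfrac13(Z_O+Z'_O),\qquad Z_O+Z'_O\ge\tfrac12J\epsilon.$$

Swap each $X^j$ with its copy independently with probability $1/2$. This preserves the joint law and the sum $Z_O+Z'_O$. For a fixed trace, Hoeffding's inequality bounds the probability of the first inequality by $e^{-(Z_O+Z'_O)/18}$. A union bound shows that the sample is bad with probability at most $2(2J+1)^{2D}e^{-J\epsilon/36}$.

If the sample is not bad, then $Z_O/J\ge(\bar P(O)-\epsilon)/4$ for every $O$. This extends to all $t>0$ by right-continuity. Integrate over $t\in(0,1)$, and pass to all $\ell$ by continuity. ∎

**Proof of Theorem 1.** Put $L=\sqrt{2\log(4D/\delta)}$. We first show that, for $0\le\phi\le1$ and $v\in\mathbb R^d$,
$$\int\phi\,d\mathcal N(0,I)\ge e^{-L^2/2}\quad\Longrightarrow\quad\int\phi\,d\mathcal N(v,I)\ge e^{-(L+|v|)^2/2}.\tag{11}$$
For conjugate exponents $p,p'$, Hölder's inequality gives
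$$\int\phi\,d\mathcal N(0,I)\le\Big(\int\phi\,d\mathcal N(v,I)\Big)^{1/p}e^{(p'-1)|v|^2/2}.$$
Hence $\int\phi\,d\mathcal N(v,I)\ge e^{-(pL^2+p'|v|^2)/2}$. For $v\ne0$, the choice $p=1+|v|/L$ yields (11).

By Lemma 2, outside an event of probability at most $|\mathcal A|\delta$ we have $q_\alpha(X^\dagger)\ge e^{-L^2/2}$ for all $\alpha\in\mathcal A$. Assume this, and condition on everything before the draws of step $n$. For each algorithm, the forecast law, averaged over particles, is
$$\bar P=\int\mathcal N(\alpha_n\theta,s_n^2I)^{\mathcal G}\,\mu_n(d\theta).$$

Suppose that $\alpha_ne_n\le as_n$ and $\ell(X^\dagger)=1$. Apply (11) to the seed average of $\min(\ell^2,1)$, with $v=\alpha_n(\theta-\theta^\dagger)/s_n$. The inequalities of Jensen and Minkowski then give
$$\int\min(\ell^2,1)\,d\bar P\ge\int\exp\Big(-\tfrac12\big(L+\alpha_n|\theta-\theta^\dagger|/s_n\big)^2\Big)\mu_n(d\theta)\ge e^{-(L+a)^2/2}=\frac8\Lambda.$$
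For the GAA this implies $\langle\ell^2\rangle_n\ge1/\Lambda$. For finite $J$, Lemma 3 with $\epsilon=4/\Lambda$ gives the same bound for all such $\ell$, outside an event of conditional probability at most $\epsilon_J$. By homogeneity, the hypothesis of Lemma 1(ii) holds. A union bound over $n$ completes the proof. ∎

**Proof of Corollary 1.** Work on the event of Theorem 1. Its condition holds at $n=0$ because $\alpha_0=0$. If (5) holds at step $n-1$, then $e_n\le R_n$. Hence $\alpha_ne_n\le s_n$, and (5) holds at step $n$. ∎

### A.3. Proof of Theorem 2

We prove a one-step estimate which also allows $\Sigma_\nu$ to be random.

**Lemma 4.** *Consider step $n$ of the GAA or the sampled GAA. Put $s=2^{-n}$ and $\alpha=\alpha_n$, and take $u,\zeta$ from (9). Let $c(v)$, $B(v)$ and $\varepsilon(v)$ be Borel functions on a Borel set $U\subset\mathbb R^d$, such that $Q_v(\theta,g)=\theta-c(v)-B(v)g$ satisfies*
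$$\int|Q_v|^2\,d\,\mathcal N(v,4s^2I)^{\mathcal G}\le\varepsilon(v),\qquad v\in U.$$
*Let $\Omega_0$ be an event determined before step $n$. Suppose that $u\in U$ and $\operatorname{tr}(B(u)\Sigma_\nu B(u)^T)\le\varepsilon(u)$ on $\Omega_0\cap\{|\zeta|^2\le2d\}$. Then, with $\bar\varepsilon=\mathbb E[\varepsilon(u);u\in U]$,*
$$\mathbb P(\Omega_0,\ \alpha e_n\le s,\ e_{n+1}>s/2)\le100\,e^{9d}\Big((D+\kappa)\frac{\bar\varepsilon}{s^2}+\frac DJ\Big).$$

*Proof.* Let $G=\Omega_0\cap\{\alpha e_n\le s\}\cap\{|\zeta|^2\le2d\}$. The vector $\zeta$ is independent of the algorithm, and $\mathbb P(|\zeta|^2\le2d)\ge1/2$. So the probability to be bounded is at most $2\,\mathbb P(G,\ e_{n+1}>s/2)$.

*Comparison of Gaussians.* We claim that, on $G$,
$$p\,\mathcal N(u,(1-\alpha)I)\le\hat\mu_n\le e^{2d}\,\mathcal N(u,4s^2I),\qquad p:=e^{-7d}.\tag{12}$$
For $0\prec V_1\prec V_2$, the supremum of $d\mathcal N(v_1,V_1)/d\mathcal N(v_2,V_2)$ equals
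$$(\det V_2/\det V_1)^{1/2}\exp\big(\tfrac12(v_1-v_2)^T(V_2-V_1)^{-1}(v_1-v_2)\big).$$
On $G$, the covariance of $\hat\mu_n$ lies between $s^2I$ and $2s^2I$. Its mean is within $(1+\sqrt d)s\le2\sqrt d\,s$ of $u$, because $\alpha(1-\alpha)\le s^2/2$.

The density ratio for the upper bound in (12) is therefore at most $2^de^d$. For $n\ge1$ we have $s^2/2\le1-\alpha\le2s^2/3$, so the ratio for the lower bound is at most $2^de^{6d}$. For $n=0$, $\hat\mu_0=\mathcal N(u,(1-\alpha)I)=\mathcal N(0,I)$. This proves (12).

The same formula shows that $\Pi_u\le8^{d/2}\mathcal N(u,4s^2I)^{\mathcal G}$, with no restriction to $G$.

*Finite $J$.* On $G$ write $\hat\mu_n^{\mathcal G}=p\Pi_u+(1-p)\Pi'$. Generate the sample by drawing an independent $M\sim\operatorname{Bin}(J,p)$, then $M$ points from $\Pi_u$, and then $J-M$ points from $\Pi'$. Since (4) is symmetric in the sample, this does not change the conditional law of the update.

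We draw $M$ and the first $M$ points whether or not $G$ occurs. Given $(u,M)$, these points and $X^\dagger$ are i.i.d. Let $h$ be the leverage of $X^\dagger$ among them. By (7),
$$\mathbb E[h\mid u]\le\mathbb E\frac D{M+1}\le\frac D{pJ}.$$

On $G$ put $W=\sum_{j=1}^J|Q_u(X^j)|^2+J\varepsilon(u)$. Lemma 1(i) gives $(J-1)\operatorname{tr}C_{n+1}\le W$. If also $h\le1/2$, then (8) permits $\Lambda=2h(J-1)$ in Lemma 1(ii). Hence
$$e_{n+1}^2\le2hW+(\kappa+1)\frac W{J-1}.\tag{13}$$

Fix $u\in U$. By (12), $\mathbb E[1_GW\mid u]\le2Je^{2d}\varepsilon(u)$. We split $\mathbb E[1_GhW\mid u]$ into three parts.

- For the first $M$ points, drop $1_G$ and use (7). Their contribution is at most $D\int|Q_u|^2d\Pi_u\le8^{d/2}D\varepsilon(u)$.
- Condition on everything except the last $J-M$ points, which fixes $h$ and $G$. By (12), their sum has conditional mean at most $Je^{2d}\varepsilon(u)/(1-p)$. Their contribution is therefore at most $2De^{9d}\varepsilon(u)$.
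- The term $J\varepsilon(u)$ contributes at most $De^{7d}\varepsilon(u)$.

Thus $\mathbb E[1_GhW\mid u]\le4De^{9d}\varepsilon(u)$. Markov's inequality, applied to $h$ and to (13), gives
$$\mathbb P(G,\ e_{n+1}>s/2)\le\frac{2De^{7d}}J+\frac{4\bar\varepsilon}{s^2}\big(8De^{9d}+4(\kappa+1)e^{2d}\big).$$
Twice this is at most the asserted bound.

*The case $J=\infty$.* Let $(\ell_i)$ be an orthonormal basis of the affine functions in $L^2(\Pi_u)$, and put $\Lambda_u=\sum_i\ell_i(X^\dagger)^2$. Then $\mathbb E[\Lambda_u\mid u]\le D$. Almost surely $X^\dagger$ lies in the support of $\Pi_u$. Hence on $G$ every $\ell$ satisfies
$$\ell(X^\dagger)^2\le\Lambda_u\int\ell^2\,d\Pi_u\le e^{7d}\Lambda_u\langle\ell^2\rangle_n.$$
Lemma 1 and (12) give $e_{n+1}^2\le(e^{7d}\Lambda_u+\kappa+1)\,2e^{2d}\varepsilon(u)$. Markov's inequality completes the proof. ∎

To prove Theorem 2, take $U=\mathbb R^d$, let $\Omega_0$ be the whole space, and let $\varepsilon(v)=\mathcal E(v,2s_n)$. Let $c(v)$ and $B(v)$ be the minimizers given by Lemma 1(i). At the first step $n\ge n_0$ with $e_{n+1}>s_{n+1}$ we have $\alpha_ne_n\le s_n$. Sum Lemma 4 over $n$. ∎

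### A.4. Proof of Proposition 1

Let $\lambda$ be a power of two between $c_1\vartheta/(2N)$ and $c_1\vartheta/N$, where $c_1\le1$ is a small absolute constant. Choose disjoint dyadic intervals $I_k\subset[0,1]$ of length $\lambda$, one for each integer $k\in[N/2,N-2]$. For large $N$ we have $\lambda\ge2^{1-k}$. Put
$$\Delta_k(\theta)=2^{-k}\,1\{\theta\in I_k,\ \lfloor2^k\theta\rfloor\text{ odd}\},\qquad\mathcal G(\theta)=\theta-\sum_k\Delta_k(\theta),\qquad\Sigma_\nu=4^{-N}\lambda.$$

The points of $I_k$ form pairs with equal data, at distance $2^{-k}\ge4\cdot2^{-N}$. Any estimator misses at least one point of each pair by more than $2^{-N}$. The prior density exceeds $1/5$ on $[0,1]$, and there are at least $N/3$ intervals. So the failure probability is at least $N\lambda/30\ge c_1\vartheta/60$.

To bound $\beta_n$, put $s=2^{-n}$ and let $w$ be standard normal. Use either $B=0$, $c=v$ or $B=1$, $c=\sum_k\Delta_k(v)$. Since the $\Delta_k$ have disjoint supports,
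$$\mathcal E(v,2s)\le\Sigma_\nu+\sum_k\min\big\{4s^2,\ 2\,\mathbb E|\Delta_k(v+2sw)-\Delta_k(v)|^2\big\}.$$

For $k\ge n$, the integral of the $k$th term over $v\in\mathbb R$ is at most $2\lambda4^{-k}$.

For $k<n$, let $z(v)$ be the distance from $v$ to the $2^k\lambda$ jumps of $\Delta_k$. The expectation is at most $2\cdot4^{-k}e^{-z(v)^2/(8s^2)}$. Using $\min(x,x')\le x^{3/4}(x')^{1/4}$, the integral of the $k$th term is at most
$$Cs^22^{(n-k)/2}\cdot2^k\lambda s=C\lambda s^22^{-(n-k)/2}.$$

For $n\ge1$ the density of $u$ is at most one. Summing over $k$ gives $\beta_n^2\le C\lambda$ for $1\le n<N$. Also $\beta_0^2\le2^{-N}+\Sigma_\nu\le C\lambda$, by taking $B=1$ and $c=0$. The constant $C$ is absolute, so we may choose $c_1\le1/C$. ∎

### A.5. Proof of Theorem 3

Let $\mathbb P^*$ govern an ideal process, in which $\theta^\dagger$ replaces $m_n$ in (6). By (9), given $u_n$, the points $X^\dagger,X^1,\dots,X^J$ are then i.i.d. Let $h$ be the leverage of $X^\dagger$.

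Let $c,B$ attain $\mathcal E=\mathcal E(u_n,\sqrt{1-\alpha_n})$. Writing $X^j=(\hat\theta^j,g^j)$, put
$$W=\sum_j|\hat\theta^j-c-Bg^j|^2+J\operatorname{tr}(B\Sigma_\nu B^T).$$
Given $u_n$, we have $\mathbb E^*W=J\mathcal E$, and (7) gives $\mathbb E^*h\le D/J$ and $\mathbb E^*[hW]\le D\mathcal E$. As in (13), $|m_{n+1}-\theta^\dagger|^2\le2hW+\kappa W/(J-1)$ when $h\le1/2$. Therefore
$$t_{n+1}:=\mathbb E^*\min\big(1,|m_{n+1}-\theta^\dagger|^2/s_{n+1}^2\big)\le2D/J+8(D+\kappa)\tilde\beta_n^2.$$

Put $v_0=0$ and, for $n\ge1$,
$$v_n=\sqrt{\frac{\alpha_n}{1-\alpha_n}}\,(m_n-\theta^\dagger)\,1\{|m_n-\theta^\dagger|\le s_n\}.$$
Since $\alpha_n/(1-\alpha_n)\le2/s_n^2$, we have $\mathbb E^*|v_n|^2\le2t_n$. Let $Z=\exp\sum_{n<N}(v_n^T\zeta_n-|v_n|^2/2)$.

Under the probability measure $Z\,d\mathbb P^*$, each $\zeta_n-v_n$ is standard normal given the past. The process thus has the law of the actual algorithm up to and including the first $n\ge1$ with $|m_n-\theta^\dagger|>s_n$. Let $\Omega_1$ be the event that this happens for some $n\le N$. Then
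$$\mathbb P(\Omega_1)=\mathbb E^*[Z1_{\Omega_1}]\le2\,\mathbb P^*(\Omega_1)+2\,\mathbb E^*(\sqrt Z-1)^2.$$
Here $\mathbb P^*(\Omega_1)\le\sum_{n=1}^Nt_n$. Also, since $\sqrt Z\ge1+\frac12\log Z$,
$$\mathbb E^*(\sqrt Z-1)^2=2-2\,\mathbb E^*\sqrt Z\le-\mathbb E^*\log Z=\tfrac12\sum_{n<N}\mathbb E^*|v_n|^2\le\sum_{n=1}^Nt_n.$$
Hence $\mathbb P(\Omega_1)\le4\sum_{n=1}^Nt_n$, which gives the theorem. ∎

### A.6. Proof of Theorem 4

In case (ii) put $\gamma=1$. Note that $y_i=i\mathcal G_{iT}-(i-1)\mathcal G_{(i-1)T}$, evaluated at $(\theta^\dagger,\xi^\dagger)$. By Chebyshev's inequality we can choose a compact $\Theta'\subset\operatorname{int}\Theta$ and a constant $C_0$ such that the event
$$\Omega_0=\big\{\theta^\dagger\in\Theta',\ \max_i|y_i-\mathcal G_\infty(\theta^\dagger)|\le C_0T^{-\gamma/2}\big\}$$
satisfies $\mathbb P(\{\theta^\dagger\in\Theta\}\setminus\Omega_0)\le\delta/3$ for all $T\ge1$.

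Let $U\subset\operatorname{int}\Theta$ be a compact neighbourhood of $\Theta'$. Below, constants $C$ may depend on $\delta$ but not on $n$ or $T$. Put $s=2^{-n}$. On $\Omega_0\cap\{|\zeta|^2\le2d\}$ we have $|u-\theta^\dagger|\le Cs$, so $u\in U$ for all large $n$. We now construct the functions required by Lemma 4.

*Step 1: a modulus of continuity in case (i).* By Gronwall's inequality there is $L>0$ such that $\theta\mapsto\mathbb E\,\mathcal G_t(\theta,\xi)$ is $e^{Lt}$-Lipschitz for all $t\ge1$. For small $z\ne0$, compare $\mathcal G_\infty$ with $\mathbb E\,\mathcal G_t$ at $t=\log(1/|z|)/(2L)$. By (E),
$$\int_{\Theta\cap(\Theta-z)}|\mathcal G_\infty(v+z)-\mathcal G_\infty(v)|^2\,dv\le C(t^{-1-\gamma}+|z|)\le C\big(\log(1/|z|)\big)^{-1-\gamma}.\tag{14}$$

*Step 2: the affine predictor in case (i).* Put $H(\theta,g)=A(g)\theta+A_0(g)$, which is affine in $g$. Averaging (B) along a trajectory gives
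$$|H(\theta,g)|\le C/T\tag{15}$$
whenever $g$ is an average over a window of length $T$ at a parameter $\theta\in\Theta$.

For $v\in U$ put $A_v=A(\mathcal G_\infty(v))$ and
$$Q_v(\theta,g)=\theta-v+A_v^{-1}H(v,g)=A_v^{-1}\big[(A_v-A(g))(\theta-v)+H(\theta,g)\big].$$
The first expression has the form required by Lemma 4.

Let $g=\mathcal G_T(\theta,\xi)$. If $\theta\in\Theta$, the second expression and (15) give
$$|Q_v|\le C\big(|g-\mathcal G_\infty(v)|\,|\theta-v|+T^{-1}\big).$$
If $\theta\notin\Theta$, then $|\theta-v|$ is bounded below and $g$ is bounded, so $|Q_v|\le C|\theta-v|^2$.

Write $\theta=v+2sw$ with $w\sim\mathcal N(0,I)$, and integrate over $v\in U$ with $w$ fixed. When $|2sw|\le2^{-n/2}$, use (14) and the first estimate in (E). For larger $w$, use the boundedness of $g$ and the Gaussian tail. For large $n$ this gives
$$s^{-2}\int_U\int|Q_v|^2\,d\,\mathcal N(v,4s^2I)^{\mathcal G}\,dv\le C\big(n^{-1-\gamma}+T^{-\gamma}+4^nT^{-2}\big).\tag{16}$$

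It remains to bound the term involving $\Sigma_\nu$. Let $\mathsf L(\theta)$ be the linear part of $g\mapsto H(\theta,g)$, so that $B(v)=-A_v^{-1}\mathsf L(v)$. By (15), $|\mathsf L(\theta^\dagger)(y_i-y)|\le C/T$ on $\Omega_0$. Since $\mathsf L$ is affine, on $\Omega_0\cap\{|\zeta|^2\le2d\}$ we get
$$|B(u)(y_i-y)|\le C(T^{-1}+sT^{-\gamma/2}),\qquad\operatorname{tr}(B(u)\Sigma_\nu B(u)^T)\le C(T^{-2}+s^2T^{-\gamma}).$$
Let $\varepsilon(v)$ be the sum of this last bound and the inner integral in (16). The density of $u$ is at most one, so $\bar\varepsilon/s^2$ also satisfies the bound (16).

*Step 3: the affine predictor in case (ii).* Let $B(v)$ be the pseudo-inverse of $d\mathcal G_\infty(v)$, and put
$$Q_v(\theta,g)=\theta-v-B(v)(g-\mathcal G_\infty(v)).$$
Then $|Q_v|\le C(|\theta-v|^2+|g-\mathcal G_\infty(\theta)|)$ for $\theta\in\Theta$, and $|Q_v|\le C|\theta-v|^2$ otherwise. On $\Omega_0$ we have $\|\Sigma_\nu\|\le C/T$. The same integration gives $\bar\varepsilon/s^2\le C(4^{-n}+4^n/T)$.

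*Step 4: summation.* Sum Lemma 4 over $n_0\le n<N$. In both cases,
$$\mathbb P(\Omega_0,\ e_{n_0}\le s_{n_0},\ e_N>2^{-N})\le C\big(n_0^{-\gamma}+NT^{-\gamma}+4^NT^{-2\varsigma}+N/J\big).$$
Choose $n_0$ and $C_\delta$ large. The right side is then at most $\delta/3$ for all large $T$.

*Step 5: the initial point.* Let $(\theta^i,g^i)$, $i\le M$, be the preliminary simulations. For fixed $M$, as $T\to\infty$, we have $\max_i|g^i-\mathcal G_\infty(\theta^i)|\to0$ in probability.

For almost every $\theta^\dagger\in\Theta$, the point $\mathcal G_\infty(\theta^\dagger)$ lies in the support of the law of $\mathcal G_\infty(\theta^1)$. Hence, for each $\epsilon>0$, we can choose $M$ such that, for large $T$, the selected output $g$ satisfies $|g-y|\le\epsilon$ on $\Omega_0$, outside an event of probability at most $\delta/4$.

In case (i), $\|A(y)^{-1}\|\le C$ on $\Omega_0$ for large $T$. By (15),
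$$|A(y)(m_{n_0}-\theta^\dagger)|=|H(m_{n_0},y)-H(\theta^\dagger,y)|\le C(\epsilon+T^{-1}).$$
In case (ii), $|\mathcal G_\infty(m_{n_0})-\mathcal G_\infty(\theta^\dagger)|\le2\epsilon$ outside a further event of vanishing probability, and $\mathcal G_\infty^{-1}$ is uniformly continuous.

In either case a small $\epsilon$ gives $\mathbb P(\Omega_0,\ e_{n_0}>s_{n_0})\le\delta/3$ for large $T$. Since $2^{-N}\le2C_\delta T^{-\varsigma}$, the theorem follows. ∎

### A.7. Proof of Corollary 2

We use the following known facts, which rest on Tucker's theorem [26]. They hold for each $\theta$ in an open neighbourhood $V$ of the classical parameters. We allow all constants to depend on $\theta$.

**(L1)** [27, Section 2], [28]. There is a $C^{1+\epsilon}$ cross-section foliated by strong stable leaves, which the flow contracts at a uniform exponential rate. The foliation is $C^{1+\epsilon}$, and its leaves are indexed by a transversal interval $I$. The return map induces a map $S:I\setminus\{0\}\to I$. The return time depends only on the leaf, and equals $\tau(z)=-\lambda_u^{-1}\log|z|$ plus a piecewise Hölder function, where $\lambda_u>0$. The physical measure $\mu_\theta$ is the suspension of an invariant measure of the return map, whose projection to $I$ has an $S$-invariant density $\phi_*$.

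**(L2)** [30, Proposition 4.1]. The transfer operator $\mathcal L$ of $S$ satisfies $\|\mathcal L^n\phi-\phi_*\int\phi\|\le Ce^{-cn}\|\phi\|$ on Keller's space $BV_{1,1/p}$, for large $p$. This space is an algebra, embeds in $L^\infty$, and contains $\phi_*$. Its norm is bounded by a multiple of the supremum plus the $p$-variation.

**(L3)** [29, Theorem 1.1]. Correlations of smooth observables decay exponentially under $\mu_\theta$.

Shrink $V$ so that $\operatorname{supp}\rho$ flows onto the interior of the cross-section, in bounded time, for all $\theta\in V$. The trajectories are uniformly bounded, since the Lorenz equations have a locally uniform absorbing ball.

*Estimates at a fixed parameter.* Put $\mathcal G_\infty(\theta)=\int f\,d\mu_\theta$. As a function of the initial point, let $\Phi$ be either $\int_0^t(f(x(t'))-\mathcal G_\infty(\theta))\,dt'$ or its norm. Then $|\Phi|\le Ct$. Moving the initial point along the flow for a time $t_1$ changes $\Phi$ by at most $Ct_1$. Moving it along a stable leaf changes $\Phi$ by at most $C$. In particular, $|\Phi\circ S-\Phi|\le C(1+\tau)$ on $I$, and
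$$\int\Phi\,d\rho=\int_I\Phi\,\phi_1+O(1),\qquad\int\Phi\,d\mu_\theta=\int_I\Phi\,\phi_2+O(1).$$
Here $\phi_1$ is the Hölder density obtained by projecting $\rho$ along the flow and the leaves, and $\phi_2=\tau\phi_*/\int\tau\phi_*$.

Both densities satisfy $\|\mathcal L^n\phi_i-\phi_*\|_{L^1}\le Ce^{-cn}$, after decreasing $c$. For $\phi_1$ this is (L2). For $\phi_2$, the part on $\{|z|\ge e^{-n}\}$ has $BV_{1,1/p}$ norm $O(n)$, and the remainder has $L^1$ norm $O(ne^{-n})$.

Moreover $\sup_j\int(\tau\circ S^j)\phi_i<\infty$. For $\phi_1$ this holds because $\mathcal L^j\phi_1$ is uniformly bounded. For $\phi_2$ it follows from the Cauchy–Schwarz inequality and the invariance of $\phi_*$. Consequently
$$\int\Phi\,\phi_i=\int(\Phi\circ S^n)\,\phi_i+O(n)=\int\Phi\,\phi_*+O(n+te^{-cn}).$$

Taking $n$ of order $\log t$ gives $\int\Phi\,d\rho=\int\Phi\,d\mu_\theta+O(\log t)$. The last integral is zero for the first choice of $\Phi$, and is $O(\sqrt t)$ for the second by (L3). The spin-up changes $\Phi$ by $O(1)$. Hence
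$$|\mathbb E\,\mathcal G_t-\mathcal G_\infty|=O(t^{-1}\log t),\qquad\mathbb E|\mathcal G_t-\mathcal G_\infty|=O(t^{-1/2}).\tag{17}$$

*Uniformity.* For $j\in\mathbb N$, let $V_j$ be the set of $\theta\in V$ such that
$$|\mathbb E\,\mathcal G_t-\mathbb E\,\mathcal G_{t'}|\le jt^{-3/4},\qquad\mathbb E|\mathcal G_t-\mathcal G_{t'}|\le jt^{-1/2}\qquad\text{for all }t'\ge t\ge1.$$
These sets increase with $j$, are closed in $V$, and cover $V$ by (17). By Baire's theorem, $V'=\bigcup_j\operatorname{int}V_j$ is open and dense in $V$.

A compact $\Theta\subset V'$ lies in a single $V_j$. Letting $t'\to\infty$ and using the boundedness of $\mathcal G_t$ gives (E) with $\gamma=1/2$. It also shows that $\mathcal G_\infty$ is continuous on $\Theta$, as a uniform limit of continuous maps.

*Balance laws.* Direct differentiation gives
$$\frac d{dt}\Big(\frac{x_1^2}{2\sigma}-x_3\Big)=bx_3-x_1^2,$$
$$\frac d{dt}\Big(\frac{x_2^2+x_3^2}2-\frac{rx_1^2}{2\sigma}\Big)=rx_1^2-bx_3^2-x_2^2,$$
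$$\frac d{dt}\Big(x_1x_2+\frac{(\sigma+1)x_1^2}{2\sigma}\Big)=\sigma(x_2^2-x_1^2)+rx_1^2-x_1^2-x_1^2x_3.$$
These identities have the form required by (B). Writing a bar for the $\mu_\theta$-average,
$$|\det A(\mathcal G_\infty(\theta))|=\big|\,\overline{x_3}\ \overline{x_1^2}\ \big(\overline{x_2^2}-\overline{x_1^2}\big)\big|.$$

Invariance of $\mu_\theta$ gives $\overline{x_1x_2}=\overline{x_1^2}=b\,\overline{x_3}$. Hence $\overline{x_2^2}-\overline{x_1^2}=\overline{(x_2-x_1)^2}$. If the determinant vanished, then $x_1=0$ or $x_1=x_2$ would hold on the invariant set $\operatorname{supp}\mu_\theta$.

In either case $x_1=x_2$ is constant along each orbit in that set. Boundedness of the complete orbit then forces $x_3$ to be constant too. The support would consist of equilibria, contradicting (L1). So the determinant is nonzero, and continuity on $\Theta$ gives (B).

When $\sigma=10$ is known, apply Baire's theorem in the $(r,b)$-plane and use only the first two identities. ∎
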